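# Decision Making without Pareto Curves: Conditionally Optimal Exponents for Smooth Objectives on Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker combines a fixed number $d$ of positive additive criteria by a non-decreasing function $f$ and asks for an $s$-$t$-path of least value. The standard FPTAS searches an $\varepsilon$-approximate Pareto curve, and its running time grows like $\varepsilon^{-(d-1)}$. We reduce this to $\varepsilon^{-(d-1)/2}$, up to logarithmic factors, for all efficiently computable $f$ that satisfy a second-order growth bound. These include all polynomials with positive coefficients and all concave functions.

We also prove a lower bound for each individual efficiently computable $f$. If a level surface of $f$ has $r$ non-zero principal curvatures at a single smooth point, then the exponent cannot be smaller than $r/2$, whatever the signs of the curvatures. This bound assumes the branching program version of the Strong Exponential Time Hypothesis. Under this hypothesis, the optimal exponent is exactly $(d-1)/2$ for sums of squares, for products and for the mean-risk objective, whereas it is $d-1$ for the maximum.

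In the smoothed model with density bound $\phi$, and under an additional lower bound on the growth of $f$, we find an exact optimum with small failure probability in a time that grows like $\phi^{(d-1)/2}$. This exponent is conditionally optimal when $r=d-1$.

*Key words:* Decision Making, Multicriteria Shortest Paths, Approximation Schemes, Fine-Grained Complexity, Smoothed Analysis

## 1 Introduction

Fix $d\ge2$ and a non-decreasing function $f:\mathbb R_{>0}^d\to\mathbb R_{>0}$. An instance $I$ of $f$-Shortest Path is a directed graph with $n$ vertices and $m$ edges, two vertices $s\neq t$, and a cost vector $c(e)\in\mathbb Q_{>0}^d$ for each edge. The task is to find an $s$-$t$-path $P$ minimizing $f(c(P))$, where $c(P)=\sum_{e\in P}c(e)$. Typical objectives are $x_1^2+x_2^2$, the product $x_1x_2$, and the mean-risk function $x_1+\sqrt{x_2}$.

Ackermann, Newman, Röglin and Vöcking [3] studied how this problem relates to the Pareto curve. An *$\varepsilon$-approximate Pareto curve* is a set of paths that dominates every path up to a factor $1+\varepsilon$ in each criterion. They showed that searching such a set gives an FPTAS if the first derivatives of $f$ are suitably bounded. For randomly perturbed costs, they obtained exact optima by generating the whole Pareto curve.

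An $\varepsilon$-approximate Pareto curve may need $\Omega(\varepsilon^{-(d-1)})$ points, even in very small graphs. The decision maker, however, wants only one path. We ask whether finding it is really as expensive as approximating the curve, and which property of $f$ determines the price.

### 1.1 Previous Work

Approximate Pareto curves for paths go back to Hansen [14], and their general theory is due to Papadimitriou and Yannakakis [20]. The scheme of Tsaggouris and Zaroliagis [21] depends on $\varepsilon$ like $\varepsilon^{-(d-1)}$. Schemes for non-linear objectives based on rounding the criteria appear in [3,17,21,23]. To our knowledge, no exponent below $d-1$ was known even for $x_1^2+x_2^2$.

Concave objectives are special, because they have an optimum on the convex hull of the cost vectors. This gives exact algorithms with running time $n^{O(\log n)}$ for two criteria [19]. Square roots are also familiar in that setting, from Dudley's approximation of convex bodies [11] and from Vavasis' algorithm for indefinite quadratic programs [22]. For other objectives, the optimal path need not minimize any weighted sum.

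Gaubert, McEneaney and Qu [13] determined the analogous square-root rate for approximating semiconvex functions by envelopes of quadratics. Our algorithm maintains such an envelope, indexed by a discrete version of Minty's parametrization of monotone maps [16]. A different square-root phenomenon, for load balancing, was found by Chen, Tao and Verschae [10].

Abboud, Bringmann, Hermelin and Shabtay [1] derived tight bounds for Subset Sum and for paths with two budget constraints from the Strong Exponential Time Hypothesis (SETH) [15]. Like them, we use Behrend's sum-of-squares argument [4] to force several choices to agree. We also use the three-copy recursion of Carstensen [9] and Mulmuley and Shah [18], as presented by Gajjar and Radhakrishnan [12]. It was designed to produce many parametric shortest paths. We give it weights under which these paths follow a prescribed surface.

In the smoothed model, the known bounds on the expected size of the Pareto curve grow like $\phi$ for two criteria [5], and like $\phi^{d-1}$ for $d$ criteria and quasi-concave densities [7,8]. Our passage from approximate to exact solutions adapts the winner gap of Beier and Vöcking [6].

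### 1.2 Our Results

We say that an approximation scheme has *exponent* $\alpha$ if it finds a $(1+\varepsilon)$-approximate path in time $\mathrm{poly}(|I|,\log(1/\varepsilon))\cdot\varepsilon^{-\alpha}$.

Our lower bound, Theorem 2, concerns one fixed function at a time. If a level surface of a computable $f$ is curved in $r$ directions somewhere, then every scheme has exponent at least $r/2$, assuming a hypothesis that is implied by SETH. Convex and concave directions contribute equally, although the concave case with two criteria can be solved exactly in quasi-polynomial time.

Theorem 8 achieves the exponent $(d-1)/2$ for all *regular* functions. Regularity adds a one-sided second-order bound to a growth condition in the spirit of [3]. As with a Pareto curve, the set of paths that we compute does not depend on $f$.

Together, the two theorems conditionally determine the optimal exponent for every computable regular function whose level surfaces have non-zero Gaussian curvature at some smooth point. Some second-order assumption is necessary: for the maximum of the criteria, the exponent $d-1$ of the Pareto approach is conditionally optimal (Proposition 6).

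Section 3 transfers both theorems to exact optimization in the smoothed model, with $\phi$ in place of $1/\varepsilon$.

## 2 Approximating the Decision Maker's Problem

We write $|\cdot|$ for the Euclidean norm of a vector, $\mathbf 1$ for the all-ones vector, and $[Q]=\{0,\dots,Q-1\}$. Parallel edges are allowed. We call $f$ *computable* if, for rational $x$, the value $f(x)$ can be computed with relative error $2^{-j}$ in time polynomial in $j$ and the length of $x$.

### 2.1 A Lower Bound for Every Curved Objective

**Definition 1** *Suppose that $f$ is $C^\infty$ near $x$ and that $\nabla f(x)\ne0$. The* curvature rank *at $x$ is the rank of the Hessian form of $f$ restricted to $\nabla f(x)^\perp$. The curvature rank of $f$ is the maximum over all such points.*

A *branching program* is a layered acyclic graph with a source and a sink, whose edges are labeled by literals. An assignment satisfies it if it makes all literals on some source-sink path true. We use the following hypothesis, of the type introduced in [2].

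**BP-SETH.** For every $\delta>0$ there is a $c$ such that satisfiability of branching programs with $N$ variables and at most $N^c$ edges cannot be decided in time $O(2^{(1-\delta)N})$.

A CNF formula is a branching program with one bundle of parallel edges per clause. Hence SETH implies BP-SETH.

**Theorem 2** *Let $f$ be non-decreasing and computable, with curvature rank $r\ge1$. Unless BP-SETH fails, $f$-Shortest Path has no approximation scheme with exponent $\alpha<r/2$, even on acyclic graphs.*

In the reduction, a path reads an assignment many times, and the objective forces all readings to agree. Each curved direction is responsible for $N/r$ variables, and a disagreement costs roughly $2^{-2N/r}$. We need three lemmas. The first provides the gadget for the concave directions. For a string $x$ of digits, write $\langle x\rangle=\sum_i x_iB^{-i}$.

**Lemma 3** *For every $k$ there are constants $\theta>0$ and $\beta\in\mathbb N$, $\beta\geq 4$, with the following property. For all integers $Q\ge2$ and $B\ge\beta Q$, one can efficiently construct a layered graph with a source, a sink, $O(1)$ layers and $O(Q^2)$ edges. Every edge has an affine function $\ell_e(\lambda)$ with rational coefficients of magnitude $O(1)$. The edges of $k$ marked layers carry digits, so that each source-sink path $P$ reads a string $x\in[Q]^k$. With $E_P(\lambda)=\lambda^2+\sum_{e\in P}\ell_e(\lambda)$:*

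*(a) if $P$ reads $x$, then $E_P(\lambda)\ge\theta(\lambda-\langle x\rangle)^2$ for all $\lambda\in\mathbb R$;*

*(b) every $x\in[Q]^k$ is read by a path with $E_P(\lambda)=(\lambda-\langle x\rangle)^2$ for all $\lambda$.*

**PROOF.** Put $H=kQ$ and $\theta_j=32^{-j}/8$. For $0\le j\le k$ and every function $\sigma:\{0,\dots,H\}\to\mathbb Q$ with $|\sigma|\le B^{-j}/8$, we build a layered graph $G_j(\sigma)$. Each vertex layer consists of the *rows* $0,\dots,H$. A *traversal* is a path from the first to the last layer, and it reads $j$ digits.

A traversal that starts in row $z$ and reads $x$ is *exact* if it ends in row $z+\sum_i x_i$ and has $E_P(\lambda)=(\lambda-\langle x\rangle-\sigma(z))^2$. We maintain two invariants. First, an exact traversal exists whenever $z+\sum_i x_i\le H$. Second, every traversal that is not exact satisfies
$$E_P(\lambda)\ge\theta_j\left(B^{-2j}+(\lambda-\langle x\rangle)^2\right)\quad\text{for all }\lambda. \tag{1}$$

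The graph $G_0(\sigma)$ has one edge $z\to z$ per row, with function $-2\sigma(z)\lambda+\sigma(z)^2$. For $j\ge1$, define
$$\sigma'(z)=2\sigma(z)-2zB^{-j},\qquad \sigma''(z)=2zB^{-j}.$$
Both are bounded in absolute value by $\zeta=3HB^{-j}$. Let $\gamma=B^{-(j-1)}$. Since $\zeta\le3k\gamma/\beta$, a large enough $\beta$ ensures $\zeta^2\le\theta_k\gamma^2/18$, and in particular $\zeta\le\gamma/8$. The graph $G_j(\sigma)$ is the concatenation of four parts:

1. $G_{j-1}(\sigma')$, with all functions multiplied by $1/4$;
2. $G_{j-1}(\sigma')$ with its edges reversed and all functions multiplied by $1/4$;
3. the edges $z\to z+x_j$ for $x_j\in[Q]$ and $z+x_j\le H$, with digit $x_j$ and constant function $-(\sigma'(z)-\sigma''(z+x_j))^2/4$;
4. $G_{j-1}(\sigma'')$, with all functions multiplied by $1/2$.

Only the marks in parts 3 and 4 are retained. A traversal $P$ induces three traversals of the smaller graphs, the second one read backwards. Call their unscaled functions $E_1,E_2,E_3$. By induction, these are non-negative. Let $x'$ be the string of the third traversal, so that $P$ reads $x=(x',x_j)$, and put $A=\lambda-\langle x'\rangle$.

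Suppose that all three traversals are exact and read $x'$. Then $P$ is back in its initial row $z$ after part 2, and
$$\begin{aligned}E_P&=\tfrac12(A-\sigma'(z))^2+\tfrac12(A-\sigma''(z+x_j))^2-\tfrac14(\sigma'(z)-\sigma''(z+x_j))^2\\&=(A-\sigma(z)-x_jB^{-j})^2 .\end{aligned}$$
So $P$ is exact. This also proves the first invariant.

In every other case, $E_1+E_2+E_3\ge\theta_{j-1}\gamma^2$. If one of the three traversals is not exact, this follows from (1). If two are exact but read different strings, then their roots differ by at least $\gamma-2\zeta\ge\gamma/2$, and their sum is at least $\gamma^2/8$.

Moreover, $E_3\ge\theta_{j-1}A^2-\zeta^2$, whether or not the third traversal is exact. Averaging these two bounds on $E_1+E_2+E_3$ gives
$$E_P\ge\tfrac14(E_1+E_2+E_3)-\zeta^2\ge\tfrac{\theta_{j-1}}8(\gamma^2+A^2)-\tfrac98\zeta^2\ge\tfrac{\theta_{j-1}}{16}(\gamma^2+A^2).$$
As $B^{-2j}+(\lambda-\langle x\rangle)^2\le2(\gamma^2+A^2)$, inequality (1) follows.

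Finally, take $G_k(0)$ and $\theta=\theta_k$. The source is row $0$ of the first layer. The last layer is joined to a sink by edges with function $0$. □

Next we put $f$ into a local normal form.

**Lemma 4** *For $f$ as in Theorem 2, there are a point $x^*\in\mathbb Q^d_{>0}$, integers $a,b\ge0$ with $a+b=r$, a real $d\times r$ matrix $V$, and a $C^\infty$ function*
$$g(u,v)=|u|^2-|v|^2+O(|(u,v)|^3)$$
*near the origin of $\mathbb R^a\times\mathbb R^b$ with the following property. For small $u,v,y$, the difference $f(x^*+V(u,v)+y\mathbf 1)-f(x^*)$ equals $y+g(u,v)$ times a factor between two positive constants. The entries of $V$ and each fixed Taylor coefficient of $g$ can be computed to $j$ bits in time $\mathrm{poly}(j)$.*

**PROOF.** The points of curvature rank $r$ form an open set, so we can choose a rational one, $x^*$. By monotonicity, $\nabla f(x^*)\cdot\mathbf 1>0$. Choose the columns of $V$ in $\nabla f(x^*)^\perp$ such that
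$$V^T\,\nabla^2f(x^*)\,V=2\,(\nabla f(x^*)\cdot\mathbf 1)\,\mathrm{diag}(I_a,-I_b).$$
By the implicit function theorem, the equation $f(x^*+V(u,v)-g(u,v)\mathbf 1)=f(x^*)$ defines $g$ near the origin. Differentiating twice gives its expansion. The mean value theorem in direction $\mathbf 1$ gives the factor.

Each fixed derivative of $f$ at $x^*$ can be computed in polynomial time by finite differences. To obtain $V$, start from fixed rational vectors close to a valid choice of columns. Project them along $\mathbf 1$ onto $\nabla f(x^*)^\perp$ and apply Gram–Schmidt for the Hessian form. Thus $V$ and each Taylor coefficient of $g$ arise from derivatives of $f$ by a fixed sequence of arithmetic operations and square roots. □

If $a=0$ or $b=0$, the corresponding objects below are omitted. For small $\lambda\in\mathbb R^b$, the function $g(u,v)+2\lambda\cdot v$ has a unique stationary point $(\hat u(\lambda),\hat v(\lambda))$ near the origin, and this point depends smoothly on $\lambda$. Let $\chi(\lambda)$ be the value there. Then
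$$\hat u=O(|\lambda|^2),\qquad \hat v=\lambda+O(|\lambda|^2),\qquad \chi=|\lambda|^2+O(|\lambda|^3),\qquad \nabla\chi=2\hat v .$$
The Taylor coefficients of these functions are polynomials in those of $g$.

For small $\rho>0$, we rescale:
$$g_\rho(u,v)=\frac{g(\rho u,\rho v)}{\rho^2},\quad \chi_\rho(\lambda)=\frac{\chi(\rho\lambda)}{\rho^2},\quad \hat u_\rho(\lambda)=\frac{\hat u(\rho\lambda)}\rho,\quad \hat v_\rho(\lambda)=\frac{\hat v(\rho\lambda)}\rho .$$
The following facts hold uniformly on bounded sets once $\rho$ is small. By Taylor expansion at the stationary point,
$$g_\rho(u,v)+2\lambda\cdot v\le\chi_\rho(\lambda)+O\!\left(|u-\hat u_\rho(\lambda)|^2+|v-\hat v_\rho(\lambda)|^2\right). \tag{2}$$
Since $\hat v$ is a local diffeomorphism, every bounded $v$ equals $\hat v_\rho(\lambda)$ for some bounded $\lambda$. The Hessian of $g_\rho$ in $u$ is at least the identity, so for this $\lambda$,
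$$g_\rho(u,v)+2\lambda\cdot v\ge\chi_\rho(\lambda)+\tfrac12|u-\hat u_\rho(\lambda)|^2. \tag{3}$$
Finally, for fixed $D\ge3$, there are polynomials $\psi$ and $U$ of degree at most $D$, with coefficients $O(\rho)$, such that
$$\chi_\rho=|\lambda|^2+\psi+O(\rho^{D-1}),\qquad \hat v_\rho=\lambda+\tfrac12\nabla\psi+O(\rho^{D-1}),\qquad \hat u_\rho=U+O(\rho^{D-1}). \tag{4}$$
The polynomial $\psi$ has no terms of degree below three.

Lemma 3 takes care of the term $|\lambda|^2$. We cannot make $\psi$ negligible by shrinking $\rho$, since this would weaken the exponent. Instead we build its tangent planes
$$T(\xi;\lambda)=\psi(\xi)+\nabla\psi(\xi)\cdot(\lambda-\xi)$$
into the graph. For a tuple $X$ of $b$ strings from $[Q]^k$, let $\langle X\rangle\in\mathbb R^b$ be the vector of their values. Let $\langle X\rangle_j$ be the vector obtained from the first $j$ positions only.

**Lemma 5** *Fix $k$ and $D$, and let $B\ge4Q$. Then $T(\langle X\rangle;\lambda)$ is a sum of $O(1)$ terms*
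$$A_i(X;\lambda)=\mu_i(X)\left(p_i\cdot(\lambda-\langle X\rangle_{j_i})+q_i\right),$$
*where $\mu_i$ is a monomial of degree at most $D$ in the digits, with the following property. If $\lambda$ is bounded and $\langle X_0\rangle,\langle X_1\rangle,\dots$ all lie within distance $\Delta$ of $\lambda$, then*
$$\Big|\psi(\lambda)-\sum_{i\ge1}A_i(X_i;\lambda)\Big|=O(\rho Q^D\Delta^2).$$

**PROOF.** Write $\xi_j=\langle X\rangle_j$. Since $T(0;\lambda)=0$, telescoping gives
$$T(\langle X\rangle;\lambda)=\sum_{j=1}^k\Big(\big[\nabla\psi(\xi_j)-\nabla\psi(\xi_{j-1})\big]\cdot(\lambda-\xi_j)+\big[\psi(\xi_j)-T(\xi_{j-1};\xi_j)\big]\Big).$$
Expand both square brackets as polynomials in the digits. Only positions up to $j$ occur. Every monomial of the first bracket has at least one factor from position $j$, and every monomial of the second has at least two. This yields the terms $A_i$, with $|p_i|=O(\rho B^{-j_i})$ and $|q_i|=O(\rho B^{-2j_i})$.

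We have $\psi(\lambda)-\sum_iA_i(X_0;\lambda)=\psi(\lambda)-T(\langle X_0\rangle;\lambda)=O(\rho\Delta^2)$. It remains to compare $A_i(X_i;\lambda)$ with $A_i(X_0;\lambda)$.

The two are equal if $X_i$ and $X_0$ agree in their first $j=j_i$ positions. Otherwise $|\langle X_i\rangle-\langle X_0\rangle|\ge B^{-j}/2$, because $B\ge4Q$, and hence $B^{-j}\le4\Delta$. Then $|\lambda-\langle X\rangle_j|=O(\Delta)$ for both tuples, so both values are $O(\rho Q^D\Delta^2)$. □

**PROOF of Theorem 2.** Suppose there is a scheme with running time $O(|I|^C\varepsilon^{-\alpha})$, where $0\le\alpha<r/2$. Logarithmic factors have been absorbed into $\alpha$. Let $k$ be a large constant, chosen at the end, and put $D=\lceil\sqrt{2k+10}\rceil$.

Consider a branching program with $N$ variables, at most $N^c$ edges and $M$ edge layers. After padding, $N=rk\log_2Q$ for a power of two $Q$, and the program has size $Q^{o(1)}$. We identify an assignment with a pair $(X,Y)$, where $X$ consists of $b$ strings and $Y$ of $a$ strings from $[Q]^k$. Set
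$$B=\beta MQ,\qquad \rho=Q^{-D-1},\qquad \eta=Q^{-k-3},\qquad \Gamma=Q^{-2k-8}.$$
Note that $B=Q^{1+o(1)}$ and $\rho^{D-1}\le\Gamma/Q$. For a string $w\in[Q]^k$, define
$$\mathrm{code}(w)=\sum_{i=1}^kw_iB^{i-1}+B^k|w|^2,$$
and define $\mathrm{code}(Y)\in\mathbb Z^a$ componentwise.

**The graph.** Every edge receives a vector $u(e)\in\mathbb R^a$ and an affine function of $\lambda\in\mathbb R^b$, which we write as $y(e)-2\lambda\cdot v(e)$. Both are zero unless specified.

A *reader* is a series composition of $b$ graphs from Lemma 3, in the variables $\lambda_1,\dots,\lambda_b$, and of $ak$ bundles of $Q$ parallel edges marked with the digits in $[Q]$. A path through a reader thus reads an assignment $(X,Y)$. We can *fix* a digit by deleting the marked edges that carry its other values. A *stage* is a parallel composition of readers with some digits fixed. There are four kinds of stages.

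- Every edge of the program is replaced by a *literal stage*. It has one reader for each value of the relevant digit that makes the literal true. It contributes $\eta\,\mathrm{code}(Y)$ to $u$.
- One *reference stage* consists of a single reader and contributes $-M\eta\,\mathrm{code}(Y)$ to $u$.
- For every term $A_i$ of Lemma 5, a *correction stage* has one reader for each way of fixing the digits in $\mu_i$. It adds $-A_i(X;\lambda)$ to the affine function.
- For every term of $U(\langle X\rangle)$, expanded in the digits, a *target stage* has one reader for each way of fixing the digits in that term. It contributes the term to $u$.

The stages of the last three kinds are appended in series. Every $s$-$t$-path then passes through the same number $S=M+O(1)$ of stages, and has the same number $L=O(S)$ of edges. We multiply all functions that come from Lemma 3 by $1/S$.

Within any one reader, each listed contribution is a constant plus a sum of functions of single digits. It can therefore be placed on the marked edges. The values $u,v,y$ are $O(1)$ on every edge and on every $s$-$t$-path. Here we use $M\eta\,|\mathrm{code}(Y)|\le Q^{-1+o(1)}$. The graph has at most $Q^{D+2+o(1)}$ edges. Define
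$$W(P)=y(P)+g_\rho(u(P),v(P)).$$

**Satisfying assignments give small values.** Let $(X,Y)$ satisfy the program. Follow a path of true literals, and read $(X,Y)$ in every stage using Lemma 3(b). For the resulting path $P$ and all $\lambda$,
$$y(P)-2\lambda\cdot v(P)=|\lambda-\langle X\rangle|^2-|\lambda|^2-T(\langle X\rangle;\lambda).$$
Comparing coefficients gives $v(P)=\langle X\rangle+\frac12\nabla\psi(\langle X\rangle)$. Also $u(P)=U(\langle X\rangle)$, since the codes cancel. Now (2) and (4), applied at $\lambda=\langle X\rangle$, yield $W(P)\le O(\Gamma/Q)$.

**Small values give satisfying assignments.** Let $W(P)\le\Gamma$. Choose a bounded $\lambda$ with $\hat v_\rho(\lambda)=v(P)$. Let $\Delta$ be the largest distance $|\lambda-\langle X\rangle|$ over the tuples $X$ that $P$ reads. By (3), (4), Lemma 3(a) and Lemma 5,
$$\begin{aligned}W(P)&\ge y(P)-2\lambda\cdot v(P)+|\lambda|^2+\psi(\lambda)+\tfrac12|u(P)-\hat u_\rho(\lambda)|^2-O(\Gamma/Q)\\&\ge\left(\theta/S-O(1/Q)\right)\Delta^2+\tfrac12|u(P)-\hat u_\rho(\lambda)|^2-O(\Gamma/Q).\end{aligned}$$
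Hence both $\Delta$ and $|u(P)-\hat u_\rho(\lambda)|$ are at most $Q^{-k-4+o(1)}$. The values of different tuples are at least $B^{-k}=Q^{-k-o(1)}$ apart, so all stages read the same $X$.

Let $Y_0$ be read in the reference stage and $Y_1,\dots,Y_M$ in the literal stages. Then $u(P)=U(\langle X\rangle)+\eta Z$, where
$$Z=\sum_{j=1}^M\mathrm{code}(Y_j)-M\,\mathrm{code}(Y_0)\in\mathbb Z^a.$$
The two bounds above and (4) give $\eta|Z|\le Q^{-k-4+o(1)}<\eta$. Therefore $Z=0$.

Fix a component, and let $w^0,\dots,w^M$ be the corresponding strings. Since $B>MQ$, no carries occur in the $k$ lowest positions of the codes. Thus $\sum_{j\ge1}w^j=Mw^0$ and $\sum_{j\ge1}|w^j|^2=M|w^0|^2$, which implies $\sum_j|w^j-w^0|^2=0$. So all literal stages read the assignment $(X,Y_0)$, and it satisfies the program.

**The costs.** Put $\varepsilon=\rho^2\Gamma/Q=Q^{-2k-2D-11}$ and
$$c(e)=x^*/L+\rho\,V(u(e),v(e))+\rho^2y(e)\mathbf 1 .$$
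By Lemma 4, $f(c(P))-f(x^*)$ equals $\rho^2W(P)$ times a factor between two positive constants.

Replace the costs by any numbers within $2\varepsilon$ of them. They are positive because $\rho L\to0$. The value of each path changes by $O(L\varepsilon)$. Hence, if the program is satisfiable, every $(1+\varepsilon)$-approximate path has $W(P)\le O(L\Gamma/Q)\le\Gamma$, and its reference stage reads a satisfying assignment.

We can thus decide satisfiability by computing such rational costs, running the scheme and testing one assignment. The instance has length $O(Q^{D+3})$. The total time is at most
$$Q^{O(D)+\alpha(2k+2D+11)}=Q^{2\alpha k+O(\sqrt k)},$$
where the constant in the exponent depends on neither $k$ nor $c$. As $2\alpha<r$, a large $k$ makes this at most $Q^{(1-\delta)rk}=2^{(1-\delta)N}$, for a $\delta>0$ independent of $c$. This contradicts BP-SETH. □

A convex corner is twice as expensive as a curved direction. For $d=2$, the next statement is essentially in [1].

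**Proposition 6** *Unless BP-SETH fails, $f(x)=\max_i x_i$ admits no scheme with exponent $\alpha<d-1$.*

**PROOF.** Use only the literal and reference stages above, with $a=d-1$ and $b=0$. Let $c(e)=\mathbf 1/L+(u_1(e),\dots,u_{d-1}(e),-\sum_iu_i(e))$, which is positive for large $Q$. A path has value $1$ if $Z=0$, and value at least $1+\eta$ otherwise. Taking $\varepsilon=\eta/2$ decides satisfiability in time $Q^{\alpha k+O(1)}$, whereas $2^N=Q^{(d-1)k}$. □

### 2.2 A Faster FPTAS for Regular Functions

**Definition 7** *Let $\Lambda\ge2$. A non-decreasing function $f$ is* $\Lambda$-regular *if for every $x$ there is a vector $\pi\in[0,\Lambda]^d$ such that*
$$f\big(x_1(1+z_1),\dots,x_d(1+z_d)\big)\le f(x)\left(1+\pi\cdot z+\Lambda|z|^2\right)$$
*whenever $\|z\|_\infty\le1/\Lambda$. It is* regular *if this holds for some $\Lambda$.*

By Taylor's theorem, a $C^2$ function is regular if the quotients $x_i\,\partial_if/f$ and $x_ix_j\,\partial_i\partial_jf/f$ are bounded. This covers the $\ell_p$-norms for $1\le p<\infty$, and all sums of monomials with positive coefficients and non-negative real exponents.

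Differentiability is not required. Every positive non-decreasing concave function is $2$-regular, and a finite minimum of $\Lambda$-regular functions is $\Lambda$-regular. We use the inequality only at the cost vector of an optimal path. So $\Lambda$ may also grow polynomially with $|I|$, as it does for quasi-polynomial functions.

**Theorem 8** *Given $I$, $\Lambda$ and $\varepsilon\in(0,1]$, one can deterministically compute, in time*
$$\mathrm{poly}(|I|,\Lambda,\log(1/\varepsilon))\cdot\varepsilon^{-(d-1)/2},$$
*a set of $s$-$t$-paths that contains a $(1+\varepsilon)$-approximate solution for every $\Lambda$-regular function.*

We first treat all translates of one quadratic objective. Ordinary dynamic programming on a grid of width $h$ makes an error of order $h$. To reduce it to order $h^2$, we attach to each partial walk a forecast of its continuation. We then round the forecast and keep the costs exact.

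**Lemma 9** *Let every edge have a rational number $y(e)$ and a rational vector $u(e)\in[-2,2]^{d-1}$. For a walk $R$, put $F_\xi(R)=y(R)+|u(R)+\xi|^2$. Let $\omega\le1$ be a power of $1/4$. With $O(nm\,(n^{5/2}/\sqrt\omega)^{d-1})$ operations on labels of polynomial length, one can compute a set of $s$-$t$-walks with the following property. For every $s$-$t$-path $P$ and every $\xi\in\mathbb R^{d-1}$ with $\|u(P)+\xi\|_\infty\le1$, the set contains a walk $R$ with $F_\xi(R)\le F_\xi(P)+\omega$.*

**PROOF.** Let $h=\sqrt\omega/\lceil\sqrt{dn}\,\rceil$. A *label* of round $i$ is a pair $(R,\tau)$, where $R$ is a walk from $s$ with $i$ edges and $\tau\in\mathbb Q^{d-1}$. Define
$$\mathrm{key}=(i+1)\,u(R)-\tau,\qquad \mathrm{val}=y(R)+|u(R)|^2+\frac{|\tau|^2}{i+1}.$$
The labels of round $0$ pair the empty walk with each $\tau\in h\mathbb Z^{d-1}\cap[-1,1]^{d-1}$.

In round $i=1,\dots,n-1$, we extend every label $(R,\tau)$ of the previous round by every edge $e$ that leaves its end vertex. The new label is $(Re,\tau')$, where $\tau'$ is obtained by moving each coordinate of $\tau-u(e)$ by at most $h$, so that the new key lies in $h\mathbb Z^{d-1}$. For each end vertex and each key, we keep one label of least val.

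The output consists of the walks of all kept labels that end in $t$. All keys have coordinates $O(n^2)$, which gives the bound on the running time.

For the analysis, consider the potential
$$\begin{aligned}\Phi_i(R,\tau;\xi)&=y(R)+|u(R)+\xi|^2+\frac{|\xi-\tau|^2}{i+1}\\&=\mathrm{val}+\frac{2\,\mathrm{key}\cdot\xi}{i+1}+\frac{i+2}{i+1}|\xi|^2 .\end{aligned}$$
By the second line, a label of least val has least potential among the labels with its key, *for all $\xi$ at once*.

Let $P=e_1\cdots e_l$, and put $\xi_i=\xi+u(e_{i+1}\cdots e_l)$. We claim that round $i$ keeps a label that ends where $e_1\cdots e_i$ ends and satisfies
$$\Phi_i(R,\tau;\xi_i)\le y(e_1\cdots e_i)+|u(P)+\xi|^2+(i+1)dh^2 .$$
For $i=0$, take a grid point $\tau$ closest to $\xi_0=u(P)+\xi$.

For the induction step, extend the label of round $i-1$ by $e_i$. We have $u(Re_i)+\xi_i=u(R)+\xi_{i-1}$ and $|\xi_i-\tau'|\le|\xi_{i-1}-\tau|+\sqrt d\,h$. By Cauchy–Schwarz,
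$$\frac{|\xi_i-\tau'|^2}{i+1}\le\frac{|\xi_{i-1}-\tau|^2}{i}+dh^2 .$$
So the potential grows by at most $y(e_i)+dh^2$. Passing to the label that is kept does not increase it.

For $i=l$, the claim gives $F_\xi(R)\le F_\xi(P)+ndh^2\le F_\xi(P)+\omega$. □

**PROOF of Theorem 8.** Let $\omega$ be the largest power of $1/4$ with $\omega\le\varepsilon/(1024\,d\Lambda^2)$. Let $f$ be $\Lambda$-regular and let $P^*$ be optimal for $f$.

For each criterion, the algorithm guesses the integer $j_i$ with $2^{j_i}\le c_i(P^*)<2^{j_i+1}$. There are $O(|I|^d)$ guesses. It divides criterion $i$ by $2^{j_i}$ and deletes all edges with a cost of at least $2$. Regularity is invariant under this scaling. So we may assume that $x^*=c(P^*)\in[1,2)^d$.

For every power of two $\kappa$ with $1\le\kappa\le\omega^{-1/2}$, the algorithm applies Lemma 9 with
$$u(e)=\big(c_i(e)-c_d(e)\big)_{i<d},\qquad y(e)=c_d(e)/\kappa .$$
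It shortens all resulting walks to paths, which does not increase any criterion. None of these steps refers to $f$, and the running time is as claimed.

Let $\pi$ be the vector from Definition 7 at $x^*$. Put $A=\sum_i\pi_i/x_i^*\le d\Lambda$, and let $\nu$ be a probability vector with $A\nu_i=\pi_i/x_i^*$. Let $\kappa$ be the least power of two with $A\kappa\ge32d\Lambda^2$. If this exceeds $\omega^{-1/2}$ or does not exist, take $\kappa=\omega^{-1/2}$. In either case,
$$32\Lambda\le\kappa\le\omega^{-1/2},\qquad A\kappa\le64d\Lambda^2 .$$

Choose $\xi$ such that $u(P^*)+\xi=(\nu_1,\dots,\nu_{d-1})/(2\kappa)$, and let $R$ be the walk from Lemma 9. Write $\Delta=c(R)-x^*$ and $\delta=|u(R)-u(P^*)|$. Then
$$\nu\cdot\Delta/\kappa+\delta^2=F_\xi(R)-F_\xi(P^*)\le\omega .$$
Put $\sigma=\kappa(\omega-\delta^2)$ and $\Delta'=\Delta+(\sigma-\nu\cdot\Delta)\mathbf 1$. Then $\Delta'\ge\Delta$ and $\nu\cdot\Delta'=\sigma$. Any two coordinates of $\Delta'$ differ by at most $2\delta$, so all of them lie within $2\delta$ of $\sigma$.

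If $\sigma\le-2\delta$, then $\Delta\le0$, and $R$ is at least as good as $P^*$.

Otherwise, $(\kappa\delta)^2<\kappa^2\omega+2\kappa\delta\le1+2\kappa\delta$, and therefore $\kappa\delta<3$. Since $-2\delta<\sigma\le\sqrt\omega$, we obtain
$$\|\Delta'\|_\infty\le\sqrt\omega+4\delta\le13/\kappa\le1/\Lambda .$$
Monotonicity and Definition 7 now give
$$\begin{aligned}\frac{f(c(R))}{f(x^*)}&\le1+A\sigma+d\Lambda(2\omega+32\delta^2)\\&\le1+66d\Lambda^2\omega+(32d\Lambda-A\kappa)\delta^2 .\end{aligned}$$
If $A\kappa\ge32d\Lambda^2$, the last term is not positive. If not, then $\kappa=\omega^{-1/2}$, so $\delta^2<9\omega$, and the last term is at most $288d\Lambda\omega$. In both cases the ratio is at most $1+354d\Lambda^2\omega\le1+\varepsilon$. □

For computable $f$, we run Theorem 8 with $\varepsilon/4$ and evaluate $f$ on all paths with relative error $\varepsilon/8$. This gives our main conclusion.

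**Corollary 10** *If $f$ is computable and regular, then $f$-Shortest Path has an approximation scheme with exponent $(d-1)/2$. If, in addition, $f$ has curvature rank $d-1$, then no smaller exponent is possible unless BP-SETH fails.*

Both parts apply to $\prod_i x_i$, and to $\sum_i x_i^p$ for rational $p>0$ with $p\ne1$. They also apply to $x_1^p+x_2^q$ for all positive rationals with $(p,q)\ne(1,1)$. This family contains the mean-risk objective and all polynomials shown to be NP-hard in [3]. For smooth functions of two criteria, the rank condition fails only if all level curves are straight wherever the gradient is non-zero.

## 3 Smoothed Analysis of the Decision Maker's Problem

We now show that exact decision making on perturbed inputs obeys the same law.

### 3.1 Probabilistic Input Model

We use the model of [3]. An adversary picks the graph and, for each of the $dm$ costs, a density on $\mathbb R_{>0}$ that is bounded by $\phi\ge1$ and has mean at most $1$. The costs are drawn independently, and an algorithm can request their bits one by one. We assume that there are no isolated vertices.

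To separate the best path from the others, we require that $f$ is not too flat:
$$f(\tau x)\ge\tau^{1/\Lambda}f(x)\qquad\text{for all }x\text{ and all }\tau\ge1. \tag{5}$$
All examples listed after Corollary 10 satisfy (5) for a suitable $\Lambda$.

### 3.2 Finding an Exact Optimum

**Theorem 11** *Let $f$ be a fixed computable $\Lambda$-regular function that satisfies (5). For every $p\in(0,1)$, an optimal path can be found with probability at least $1-p$ in time*
$$\mathrm{poly}(m,1/p,\log\phi)\cdot\phi^{(d-1)/2}.$$

**PROOF.** Put $K=4dm/p$ and $\gamma=1/(K\phi)$. By Markov's inequality and the density bound, all costs lie in $[\gamma,K]$ with probability at least $1-p/2$.

Consider an edge $e$ that lies on some but not all $s$-$t$-paths, and fix the costs of all other edges. Let $F_0$ be the least value of a path that avoids $e$. Let $F_1(z)$ be the least value of a path through $e$ when $c(e)=z$. The set $\mathcal D=\{z:F_1(z)\le F_0\}$ is closed downwards in $\mathbb R^d_{>0}$. Call $e$ *critical* if $c(e)\in\mathcal D$ and $c(e)+\gamma\mathbf 1\notin\mathcal D$.

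Add $\gamma$ to the coordinates of $c(e)$ one at a time. If $e$ is critical, then some step $i$ leaves $\mathcal D$. Given the other coordinates, this confines $c_i(e)$ to an interval of length $\gamma$. So a critical edge exists with probability at most $dm\gamma\phi=p/4$.

Assume that all costs lie in $[\gamma,K]$ and that no edge is critical. Let $\varepsilon=\gamma/(3\Lambda mK)$. For the cost vector $x$ of any path, (5) gives
$$f(x+\gamma\mathbf 1)\ge\left(1+\frac{\gamma}{mK}\right)^{1/\Lambda}f(x)>(1+\varepsilon)f(x).$$
Let $P^*$ be optimal, and suppose that another path $P$ is $(1+\varepsilon)$-approximate. Choose $e\in P^*\setminus P$. Then
$$F_1(c(e))\le F_0\le(1+\varepsilon)F_1(c(e))<F_1(c(e)+\gamma\mathbf 1),$$
so $e$ is critical. This is a contradiction, and $P^*$ is the only $(1+\varepsilon)$-approximate path.

Round all costs up with relative error at most $\varepsilon/(6d\Lambda)$. This needs $O(\log(2m\phi/p))$ bits per cost. By regularity, it increases the value of a path by a factor of at most $1+\varepsilon/3$. The scheme of Corollary 10 with accuracy $\varepsilon/3$ therefore returns $P^*$. Since $1/\varepsilon=3\Lambda mK^2\phi$, its running time is as claimed. On all other inputs, we stop when this time is exceeded. □

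**Theorem 12** *Let $f$ be as in Theorem 2, and assume BP-SETH for randomized algorithms. Then, for $\alpha<r/2$, no algorithm finds an optimal path in the smoothed model with probability at least $2/3$ in time $\mathrm{poly}(m)\cdot\phi^\alpha$.*

**PROOF.** In the proof of Theorem 2, approximate each cost within $\varepsilon$ by a multiple of $\varepsilon$. Then add an independent uniform number from $[0,\varepsilon]$. The densities are bounded by $\phi=1/\varepsilon$. Since $L\ge k$, the means are at most $1$ when $k$ and $Q$ are large. As $\varepsilon$ is a power of two, the requested bits can be generated by coin flips.

Every outcome is within $2\varepsilon$ of the original costs. Hence, if the program is satisfiable, every optimal path yields a satisfying assignment. The running time is estimated as before. □

## 4 Conclusions

For regular objectives on paths, decision making needs only the square root of the dependence on $1/\varepsilon$ that an approximate Pareto curve requires. Under BP-SETH, this is best possible for every single computable objective of full curvature rank. With condition (5) and the randomized hypothesis, the same holds for the dependence on $\phi$ in the smoothed model. We have not optimized the polynomial factors in the size of the graph, so the improvement concerns high accuracy and weak perturbations.

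Two questions remain open. First, for regular functions of curvature rank $r<d-1$, our bounds $r/2$ and $(d-1)/2$ do not meet. Second, our algorithm relies on extending a walk edge by edge. We do not know the optimal exponents for Spanning Tree and Perfect Matching.

## References

[1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. In *Proc. SODA*, 2019.

[2] A. Abboud, T. D. Hansen, V. Vassilevska Williams, and R. Williams. Simulating branching programs with edit distance and friends. In *Proc. STOC*, 2016.

[3] H. Ackermann, A. Newman, H. Röglin, and B. Vöcking. Decision-making based on approximate and smoothed Pareto curves. *Theoretical Computer Science*, 378, 2007.

[4] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. National Academy of Sciences*, 32, 1946.

[5] R. Beier, H. Röglin, and B. Vöcking. The smoothed number of Pareto optimal solutions in bicriteria integer optimization. In *Proc. IPCO*, 2007.

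[6] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. In *Proc. STOC*, 2004.

[7] T. Brunsch and H. Röglin. Improved smoothed analysis of multiobjective optimization. *Journal of the ACM*, 62, 2015.

[8] H. Röglin. Smoothed analysis of Pareto curves in multiobjective optimization. arXiv:2010.11064, 2020.

[9] P. J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

[10] L. Chen, L. Tao, and J. Verschae. Tight running times for minimum $\ell_q$-norm load balancing: beyond exponential dependencies on $1/\varepsilon$. In *Proc. SODA*, 2022.

[11] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

[12] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In *Proc. FOCS*, 2019. arXiv:1811.05115.

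[13] S. Gaubert, W. McEneaney, and Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. In *Proc. IEEE CDC*, 2011.

[14] P. Hansen. Bicriterion path problems. In *Multiple Criteria Decision Making: Theory and Application*, Springer, 1980.

[15] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62, 2001.

[16] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

[17] S. Mittal and A. S. Schulz. A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one. *Operations Research*, 61, 2013.

[18] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 63, 2001.

[19] E. Nikolova, J. A. Kelner, M. Brand, and M. Mitzenmacher. Stochastic shortest paths via quasi-convex maximization. In *Proc. ESA*, 2006.

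[20] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proc. FOCS*, 2000.

[21] G. Tsaggouris and C. Zaroliagis. Multiobjective optimization: improved FPTAS for shortest paths and non-linear objectives with applications. *Theory of Computing Systems*, 45, 2009.

[22] S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57, 1992.

[23] G. Yang and E. Nikolova. Approximation algorithms for route planning with nonlinear objectives. In *Proc. AAAI*, 2016. arXiv:1511.07412.
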